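\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{The Sliding-Track Frequency Diverse Array: Asymptotic Suppression of the Sidelobe Base on Almost $4N$ Cells Without Grating Lobes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The beampattern of an $N$-element Random Frequency Diverse Array (RFDA) differs from its separable mean by a sidelobe base of power about $1/N$. We determine how far this base can be suppressed in a rectangle around the mainlobe, for large $N$, real-valued carrier offsets, and unweighted matched filtering. Let the rectangle extend $a$ direction cells and $b$ range cells to either side, with $ab\le(1-\epsilon)N$ for a fixed $\epsilon>0$. We construct carriers whose base power is at most $(1/a+1/b)/N$ throughout the rectangle, and at most $1/N$ in every direction over a polynomially long range window, both up to a polylogarithmic factor. Thus no grating lobe appears. The area is optimal: beyond $4(1+\epsilon)N$ cells, the average base power of every assignment is at least of order $1/N$. The depth is optimal up to the polylogarithmic factor, provided the area is proportional to $N$ and both sides exceed an absolute constant. For such a square, the best peak-sidelobe-base-ratio is $N^{3/2+o(1)}$, against $N$ for the RFDA.
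\end{abstract}

\begin{IEEEkeywords}
Frequency diverse array, sidelobe base, clear area, grating lobe, mutual coherence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} Frequency Diverse Array (FDA) gives each element its own carrier, so that its beampattern depends on range as well as direction \cite{antonik}. A linear progression of carriers couples the two coordinates. Liu, Ruan, Wang, and Nehorai \cite{liu} removed the coupling by drawing the carriers independently. Their RFDA has a thumbtack-like beampattern, but it also has a noise-like sidelobe base, which lets strong scatterers mask weak ones. They showed that its peak-sidelobe-base-ratio (PSBR) is about $N$, the number of elements.

The base has mostly been studied through its highest value on a grid, which is the mutual coherence. Upper bounds for random carriers appear in \cite{liu,huang}. For two-dimensional Fourier sampling with a fixed number of samples per channel, Myers \cite{myers} gave a lower bound, together with patterns that attain it in certain dimensions. By Parseval's identity, every FDA has the same beampattern energy at each range, so the base can be moved but not removed. It is natural to move it away from the mainlobe, where the other scatterers of an extended target lie.

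The classical limit on such a clear region is due to Price and Hofstetter \cite{price}, for radar ambiguity functions. Its counterpart for an FDA is $4N$ resolution cells. A periodic assignment reaches this area, at the price of grating lobes as high as the mainlobe. Sequences with a low ambiguity zone \cite{ye} address a related problem for waveforms.

Clear regions without grating lobes have been studied numerically for planar point sets. Examples are sunflower arrays \cite{vigano} and stealthy hyperuniform arrays \cite{christo}. Numerically generated stealthy patterns, which have exact nulls, stay disordered up to about $2N$ cells \cite{uche}. Independent displacements can remove the grating lobes of a lattice \cite{klatt}, but the resulting base is $o(1/N)$ only in a vanishing fraction of the lattice's clear region. All of these designs move points in two coordinates, whereas the element positions of an FDA are fixed. We know of no earlier FDA that provably has base power $o(1/N)$ on a rectangle of order $N$ cells and keeps the RFDA's sidelobe level, up to logarithms, elsewhere.

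This paper makes three contributions, all for unweighted matched filtering and rectangular regions.
\begin{enumerate}
\item We construct the \emph{sliding-track} FDA. For large $N$, it suppresses the base power on up to $4(1-\epsilon)N$ cells, by a factor equal to the shorter side of the region, and it keeps the RFDA's level over a polynomially long range window. Both statements hold up to logarithms. The offsets are real, and we also give an on-grid version for discrete carriers.
\item We show that this depth is optimal up to logarithms when the area is proportional to $N$ and neither side is too short. The obstruction comes from the edges of the aperture and of the band.
\item We adapt the classical area argument to show that the constant $4$ is optimal, and that deep suppression on exactly $4N$ cells forces raised lobes outside the region.
\end{enumerate}

Section \ref{sec:model} fixes the model. Section \ref{sec:beam} presents the new array and its beampattern, and Section \ref{sec:limits} proves the lower bounds. Section \ref{sec:end} concludes. The analysis of the construction is in the Appendix.

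\textit{Notations}: We write $\ee(x)=e^{j2\pi x}$, $\sinc x=\sin(\pi x)/(\pi x)$, $\Lambda(x)=\max(0,1-|x|)$, and $\hat w(\xi)=\int w(x)\ee(-\xi x)dx$. The fractional part of $x$ is $\{x\}$. In Section \ref{sec:beam} and the Appendix, the constant $C$ and the constants in $O(\cdot)$ depend only on the fixed parameters $\epsilon$ and $\gamma$, and $N$ is large in terms of these.

\section{System Sketch and Signal Model}
\label{sec:model}

We use the narrowband model of \cite{liu}. A uniform linear array has spacing $d$, and its $n$th element uses the carrier $f_c+m_n\Delta f$, where $m_n\in[-M/2,M/2]$. Write $m_n=M(y_n-1/2)$. An \emph{assignment} is any choice of $y_0,\dots,y_{N-1}\in[0,1]$.

Measure the offset between two locations $\{\theta_1,r_1\}$ and $\{\theta_2,r_2\}$ in resolution cells:
\[
u=\frac{2Nf_cd}{c}(\sin\theta_1-\sin\theta_2),\quad v=\frac{2M\Delta f}{c}(r_1-r_2),
\]
where $c$ is the propagation speed. Up to a phase factor that does not depend on the assignment, the beampattern is
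\begin{equation}
\beta(u,v)=\frac1N\sum_{n=0}^{N-1}\ee\Big(\frac{un}{N}+vy_n\Big).
\end{equation}
For independent uniform $y_n$, its mean is $\bar\beta(u,v)=D(u)\Phi(v)$, where
\[
D(u)=\frac1N\sum_{n=0}^{N-1}\ee\Big(\frac{un}N\Big),\qquad \Phi(v)=\int_0^1\ee(vy)dy.
\]
These two factors satisfy
\begin{equation}
\label{eq:pars}
\int_{-N/2}^{N/2}|D|^2du=\int_{\mathbb R}|\Phi|^2dv=1.
\end{equation}

For any assignment, we call $\tilde\beta=\beta-\bar\beta$ the \emph{sidelobe base}. The usual sinc sidelobes along the two axes belong to $\bar\beta$, and we do not alter them. For the RFDA, $\E|\tilde\beta(u,v)|^2=(1-|\Phi(v)|^2)/N$ \cite{liu}.

Throughout, $1\le a\le N/2$ and $b\ge1$. The \emph{zone} is the rectangle $\cZ=[-a,a]\times[-b,b]$, which has an area of $4ab$ cells. The average base power in the zone is
\begin{equation}
\sigma^2=\frac1{4ab}\iint_{\cZ}|\tilde\beta(u,v)|^2du\,dv,
\end{equation}
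so the PSBR in the zone is $1/\sigma^2$.

\section{The Beampattern of the Sliding-Track FDA}
\label{sec:beam}

\subsection{Main Result}

\begin{theorem}
\label{th:main}
Fix $0<\epsilon<1$ and $\gamma\ge1$. For all $N\ge N_0(\epsilon,\gamma)$ and every zone with $ab\le(1-\epsilon)N$, there is an assignment such that
\begin{equation}
\label{eq:in}
|\tilde\beta(u,v)|\le\frac{(\ln N)^7}{\sqrt N}\sqrt{\frac1a+\frac1b}\quad\text{for all }(u,v)\in\cZ,
\end{equation}
and
\begin{equation}
\label{eq:out}
|\tilde\beta(u,v)|\le\frac{(\ln N)^7}{\sqrt N}\quad\text{for all }u\in\mathbb R,\ |v|\le N^\gamma.
\end{equation}
\end{theorem}

\textbf{Proof:} The assignment is constructed in the next subsection and analyzed in the Appendix. \hfill$\square$

\subsection{Construction}

Consider slightly more than $b$ equally spaced carriers, which we call \emph{tracks}, and let the elements visit them in a fixed cyclic order. On the grid, this clears the zone. It also creates high lobes outside the zone, because the tracks are equally spaced and each is visited periodically.

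We therefore space the tracks unevenly, let them bend slowly along the array, and let their visiting times slide against each other. To keep the zone clear, each track must be visited at a rate proportional to the local track spacing. We enforce this by deriving both quantities from one function $G$, the classical generating function of an area-preserving map. To give each element exactly one visit, we let the tracks share a small number of clocks.

The spreading of grating lobes by a slowly varying lattice is familiar from sunflower arrays \cite{vigano}. Cancelling them with displacements that are uniform modulo the period is the idea of \cite{klatt}.

Set
\[
L=\lceil\ln N\rceil,\quad h=2L^3,\quad \ell=K=L^5,\quad\delta=\epsilon/4.
\]
Assume that $a,b\ge L^{12}$; the Appendix shows that the RFDA itself suffices otherwise. The number of tracks, $B$, is the least multiple of $h$ with $B\ge b/(1-\delta)$. Put $R=B/h$.

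Let $\chi$ be the indicator of $[-3/4,3/4]$ convolved with $L+4$ centered uniform densities, each of width $1/(2L+8)$. Then $0\le\chi\le1$, $\chi=1$ on $[-1/2,1/2]$, and $\chi=0$ outside $(-1,1)$. Moreover, $\chi$ has $L+3$ continuous derivatives, with $|\chi^{(k)}|\le(CL)^k$, and
\begin{equation}
\label{eq:pou}
\sum_{k\in\mathbb Z}\chi(x-3k/2)=1.
\end{equation}
The function $\omega(t)=(2/h)\chi(3t/h-3/2)$ is a probability density supported inside $(0,h)$. Since $h$ is even, (\ref{eq:pou}) also gives $\sum_{t\in\mathbb Z}\omega(t)=1$.

\textit{Step 1 (spacing)}: We use the following lemma, which is proved in the Appendix.

\begin{lemma}
\label{le:space}
There are a set $\Theta\subset[0,1]$ with $|\Theta|\le CL$ and numbers $\vartheta_0,\dots,\vartheta_{R-1}\in\Theta$ with the following properties. Each $\vartheta\in\Theta$ occurs at least $R/(2|\Theta|)$ times. With $\eta_r=\sum_{r'<r}(h+\vartheta_{r'})$,
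\begin{equation}
\label{eq:space}
\Big|\sum_{r:\,\vartheta_r=\vartheta}\ee(\xi\eta_r)\Big|\le C\sqrt{RL}
\end{equation}
for all $\vartheta\in\Theta$ and $1/2\le|\xi|\le N^\gamma$.
\end{lemma}

Fix such a sequence and extend it periodically. Define $\eta(0)=0$ and
\[
\eta'(t)=1+\vartheta_r\,\omega(t-rh),\qquad rh\le t\le(r+1)h.
\]
Then $\eta(rh)=\eta_r$. Put $W=\eta(B)$ and $A=N/W$. We scale the band to $[0,W)$ and place element $n$ at $x=n/W$. The corresponding frequencies are
\[
\xi_1=u/A,\qquad\xi_2=v/W.
\]
Since $B\le W\le(1+1/h)B$ and $(1-\delta)^2>1-\epsilon$,
\begin{equation}
\label{eq:zone}
|\xi_1|,|\xi_2|\le1-\delta\quad\text{on }\cZ.
\end{equation}
In particular, $A\ge a$, $A\le N/b$, and $B\le N/a$.

\textit{Step 2 (sliding)}: For $0\le i<h$ and $k\in\mathbb Z$, let $U_{i,k}$ be uniform on $[0,1]$, and let $V_k$ have density $\omega$. These and all later random choices are independent. Put
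\[
\alpha_i(x)=\sum_kU_{i,k}\chi\Big(\frac x\ell-k\Big),\quad f(x)=\sum_kV_k\chi\Big(\frac x\ell-k\Big),
\]
\begin{equation}
\label{eq:G}
G(x,t)=x\eta(t)+\frac h{2\pi}\sum_{i=0}^{h-1}\alpha_i(x)\sin\frac{2\pi(t-i)}h.
\end{equation}
Track $t\in\{0,\dots,B-1\}$ has the \emph{height} $H_t$ and the \emph{clock} $\phi_t$, given by
\[
H_t(x)=\partial_xG(x,t)+f(x),\qquad\phi_t(x)=\partial_tG(x,t).
\]
Since $|\alpha_i'|\le CL/\ell$, we have $\phi_t'=1+O(1/L)$. Also, $\sum_t\phi_t(x)=Wx$.

Two tracks $rh+i$ and $r'h+i$, with the same $i\in\{0,\dots,h-1\}$, belong to the same \emph{class} if $\vartheta_r=\vartheta_{r'}$. The tracks of a class $\cC$ have the same clock, and $|\cC|\ge B/(CL^4)$.

\textit{Step 3 (scheduling)}: For $g\in\mathbb Z$, block $g$ consists of the elements $gK\le n<(g+1)K$. Put $x_g=gK/W$ and
\[
I_\cC(g)=|\cC|\,\phi_t(x_g),\qquad t\in\cC.
\]
These numbers sum to $gK$ over the classes, and $I_\cC(g+1)-I_\cC(g)\ge K|\cC|/(2W)\ge2$.

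We round them systematically, as in \cite{madow}. Order the classes, let $S_\cC$ be the sum of $I_{\cC'}(g)$ over the classes preceding $\cC$, and draw $\zeta_g$ uniformly from $[0,1)$. Set
\[
J_\cC(g)=\lfloor S_\cC+I_\cC(g)+\zeta_g\rfloor-\lfloor S_\cC+\zeta_g\rfloor.
\]
These integers also sum to $gK$, and they increase with $g$. Given $U$ and $V$, each is less than $1$ away from $I_\cC(g)$ and has mean $I_\cC(g)$. It therefore has the same law as $\lfloor I_\cC(g)+\zeta_g\rfloor$.

Each class owns \emph{tickets} numbered by $s\in\mathbb Z$. Those with $J_\cC(g)<s\le J_\cC(g+1)$ go to block $g$. The block thus receives exactly $K$ tickets, which are dealt to its elements by a uniformly random permutation $\varsigma_g$.

\textit{Step 4 (carriers)}: For each class, draw a uniformly random bijection $\pi$ from $\cC$ to the residues modulo $|\cC|$. An element $n$ of block $g$ that holds ticket $s$ of class $\cC$ uses the track $t\in\cC$ with $\pi(t)\equiv s$. Its carrier is $y_n=\{Y_g(t)/W\}$, where
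\begin{equation}
Y_g(t)=\frac{G(x_{g+1},t)-G(x_g,t)}{K/W}+f(x_g).
\end{equation}
Finally, we keep the elements $0\le n<N$.

\subsection{Discrete Carriers and Mutual Coherence}

For $M$ equally spaced carriers, the grid of \cite{liu} corresponds to integer offsets with $|u|\le N/2$ and $|v|\le M/2$. The mutual coherence is the largest value of $|\beta|$ at a nonzero grid offset.

\begin{corollary}
\label{co:disc}
Fix $\epsilon$ and $\gamma$ as above, and let $N$ be large. Suppose that $ab\le(1-\epsilon)N$ and that $M$ is an integer with $2b\le M\le N^\gamma$. Some assignment from the $M$ discrete carriers has mutual coherence at most $3(\ln N)^7/\sqrt N$ and satisfies
\[
|\beta(u,v)|\le\frac{(\ln N)^7}{\sqrt N}\Big(\sqrt{\frac1a+\frac1b}+\frac{3b}M\Big)
\]
at every nonzero grid offset in $\cZ$.
\end{corollary}

\textbf{Proof:} Apply Theorem \ref{th:main} with $\gamma+2$, and call the resulting beampattern $\beta_0$. Round each $My_n$ to a neighboring integer $k_n$, independently and without bias. Let $\beta$ be the beampattern of the assignment $k_n/M$. Poisson summation gives
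\[
\E\beta(u,v)=\sum_{l\in\mathbb Z}\sinc^2(v/M+l)\,\beta_0(u,v+lM).
\]
The weights sum to $1$. Those with $l\ne0$ sum to at most $4(v/M)^2\le2|v|/M$, and those with $|l|>N$ sum to $O(|v|/(MN))$.

At a nonzero grid offset, $\bar\beta(u,v+lM)=0$ for every $l$, so (\ref{eq:out}) bounds the terms with $|l|\le N$. By Hoeffding's inequality and a union bound, some rounding has $|\beta-\E\beta|\le C(|v|/M)\sqrt{L/N}$ on the whole grid. Hence
\[
|\beta(u,v)|\le|\beta_0(u,v)|+\frac{3|v|}M\cdot\frac{(\ln N)^7}{\sqrt N},
\]
which gives both bounds. Replacing $k_n=M$ by $0$ changes nothing on the grid, and we take $m_n=k_n-(M-1)/2$. \hfill$\square$

\textit{Remarks}: Take $a=b=\lfloor\sqrt{(1-\epsilon)N}\rfloor$ and $N^{3/4}\le M\le N^\gamma$. Let an extended target fill an $a\times b$ window of the grid with uncorrelated zero-mean scatterers of unit power. At each scatterer, the interference power after matched filtering is the sum of $|\beta|^2$ over the offsets to the others. For the discrete RFDA, its mean is $a(b-1)/N\approx1-\epsilon$, which is comparable to the signal. With Corollary \ref{co:disc}, it is at most $N^{-1/2+o(1)}$.

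\section{Performance Limits}
\label{sec:limits}

The bounds in this section hold for every assignment, whether or not it has grating lobes. They use the positivity of the Fej\'er kernel (see, e.g., \cite[Ch.~5]{montgomery}). For $c_n\ge0$ and real $z_n$,
\begin{equation}
\label{eq:fejer}
\int\Lambda\Big(\frac sa\Big)\Big|\sum_nc_n\ee(sz_n)\Big|^2ds\ge a\sum_nc_n^2,
\end{equation}
because the cross terms $ac_nc_{n'}\sinc^2(a(z_n-z_{n'}))$ are nonnegative.

\subsection{Area of the Zone}

The first part of the next theorem is the FDA form of the bound in \cite{price}.

\begin{theorem}
\label{th:area}
If $ab\ge N$, then
\[
\sigma^2\ge\frac1{4N}\Big(1-\sqrt{\frac N{ab}}\Big)^2.
\]
If $ab=N$, $a\le N/4$, and $\sigma^2\le1/(16N)$, then $|\beta|^2\ge1/(32\sigma N^{3/2})$ at some point of $2\cZ\setminus\cZ$.
\end{theorem}

\textbf{Proof:} The two-dimensional form of (\ref{eq:fejer}) gives, for all $a,b>0$,
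\begin{equation}
\label{eq:f2}
\iint\Lambda(u/a)\Lambda(v/b)|\beta|^2du\,dv\ge ab/N.
\end{equation}
By (\ref{eq:pars}), $\|\beta\|_{L^2(\cZ)}\le1+2\sigma\sqrt{ab}$. The first claim follows.

For the second, note that $\sigma>0$, since $\tilde\beta$ is analytic and not identically zero. Put $s=4\sigma\sqrt N\le1$, and apply (\ref{eq:f2}) to $(1+s)\cZ$. The part of the integral over $\cZ$ is at most $(1+s/2)^2$. The remaining frame therefore contributes at least
\[
(1+s)^2-(1+s/2)^2\ge\tfrac12\big((1+s)^2-1\big).
\]
The frame has area $4N((1+s)^2-1)$, and the weight on it is less than $s$. Hence $|\beta|^2\ge1/(8sN)$ somewhere in the frame. \hfill$\square$

\textit{Remarks}: If $a=b=\sqrt N$ and (\ref{eq:in}) holds, there is a lobe of height at least $N^{-3/8-o(1)}$ in $2\cZ\setminus\cZ$, where $|\bar\beta|\le N^{-1/2}$. So Theorem \ref{th:main} fails for $\epsilon=0$.

\subsection{Depth of the Suppression}

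A band-limited function can be very narrow on one side of an edge if it is allowed to be large on the other side, where there are no samples. Such a function detects that the array is discrete, using only frequencies inside the zone. The one below is of the type used in Taylor's line-source design \cite{taylor}.

\begin{theorem}
\label{th:depth}
For each $0<\kappa\le1$ there is a $c_\kappa>0$ such that, whenever $\kappa N\le ab\le N$ and $a,b\ge2000$,
\[
\sigma^2\ge\frac{c_\kappa}N\Big(\frac1a+\frac1b\Big).
\]
\end{theorem}

\textbf{Proof:} The value of $c_\kappa$ may change from line to line. Put $P=2000/\kappa$ and
\[
w(t)=\sinc^4\big(\tfrac14\sqrt{t^2+Pt}\big).
\]
Since $\sinc$ is even, $w$ is entire. It has exponential type $\pi$ and is $O(t^{-4})$ on the real line. By the Paley--Wiener theorem, the Fourier transforms of $w$ and $w^2$ vanish outside $[-1,1]$. Their $L^2$ norms depend only on $\kappa$. For $t\ge0$,
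\begin{equation}
\label{eq:w}
0\le w(t)\le\min\Big(1,\frac3{P^2t^2}\Big),\quad w^2(t)\ge\frac16\ \text{ if }t\le\frac1P.
\end{equation}
The integral of this majorant over $t\ge0$ is less than $4/P$.

\textit{Edge of the aperture}: Let $c_n=w(an/N)$ and
\[
F(v)=\frac1N\sum_nc_n\big(\ee(vy_n)-\Phi(v)\big).
\]
Then $F(v)=a^{-1}\int\hat w(u/a)\tilde\beta(u,v)du$, and the Cauchy--Schwarz inequality gives
\[
\int_{-b}^b|F|^2dv\le4b\|w\|_2^2\,\sigma^2.
\]
Put $\nu=1+N/(aP)$, so that $\nu\le b/1000$. By (\ref{eq:w}), $\sum c_n^2\ge\nu/12$ and $\sum c_n\le4\nu$. Hence (\ref{eq:fejer}) and (\ref{eq:pars}) give
\[
N\|F\|_{L^2[-b,b]}\ge\sqrt{b\nu/12}-4\nu\ge\sqrt{b\nu}/7.
\]
It follows that $\sigma^2\ge c_\kappa\nu/N^2\ge c_\kappa/(aN)$.

\textit{Edge of the band}: Now let $c_n=w(by_n)$. For $k=1,2$, put $\mu_k=\int_0^1w^k(by)dy$ and
\[
F_k(u)=\frac1N\sum_n(c_n^k-\mu_k)\,\ee(un/N).
\]
As before, $\int_{-a}^a|F_k|^2du\le4a\|w^k\|_2^2\sigma^2$. By (\ref{eq:w}), $\mu_1\le4/(bP)$ and $\mu_2\ge1/(6bP)$.

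Suppose first that $\sum c_n^2\le N\mu_2/2$. Then $|F_2(0)|\ge\mu_2/2$ and $|F_2'|\le3\pi\mu_2$, so $\int_{-a}^a|F_2|^2du\ge c_\kappa/b^2$. Otherwise, (\ref{eq:fejer}) and (\ref{eq:pars}) give
\[
\|F_1\|_{L^2[-a,a]}\ge\sqrt{\frac{a\mu_2}{2N}}-\mu_1\ge\frac{\sqrt{2000/12}-4}{bP}\ge\frac8{bP}.
\]
In both cases, $\sigma^2\ge c_\kappa/(ab^2)\ge c_\kappa/(bN)$. Averaging the bounds from the two edges proves the theorem. \hfill$\square$

\begin{corollary}
Let $a=b=\sqrt{\kappa N}$, with $\kappa>0$ fixed and $N\to\infty$. The best PSBR in the zone is $N^{3/2+o(1)}$ if $\kappa<1$, whether or not (\ref{eq:out}) is also required. It is of order $N$ if $\kappa>1$.
\end{corollary}

\textbf{Proof:} For $\kappa<1$, combine Theorems \ref{th:main} and \ref{th:depth}. For $\kappa>1$, use Theorem \ref{th:area} and the fact that $\E\sigma^2\le1/N$ for the RFDA. \hfill$\square$

\section{Conclusion}
\label{sec:end}

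Correlating the carriers of an RFDA can raise its PSBR from $N$ to $N^{3/2+o(1)}$ on a square of $4(1-\epsilon)N$ cells, while the base elsewhere in the range window stays at the RFDA's level up to logarithms. For unweighted matched filtering, neither the constant $4$ nor the exponent $3/2$ can be improved. The results are asymptotic. The power of the logarithm has not been optimized, and the bounds do not establish a gain at practical array sizes. Tapered receivers and nonrectangular zones are not covered.

\appendix

\subsection{Tools}

We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $N^{-\gamma-10}$. The Azuma--Hoeffding inequality \cite{mcdiarmid}, applied to real and imaginary parts, shows that a martingale with increments bounded by $d_1,d_2,\dots$ is w.h.p.\ within
\begin{equation}
\label{eq:az}
C\Big(L\sum_id_i^2\Big)^{1/2}
\end{equation}
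of its mean. This covers a function of independent variables that changes by at most $d_i$ when the $i$th variable changes. It also covers a sum $\sum_tz_{t,\pi(t)}$ with all $|z_{t,\rho}|\le d$. Indeed, a transposition changes that sum by at most $4d$, so revealing the values $\pi(t)$ in turn gives increments of at most $4d$.

\textbf{Proof of Lemma \ref{le:space}:} Let $\Theta$ consist of $0$ and the numbers $2^{-i}$ with $0\le i\le\lceil\gamma\log_2N\rceil+1$. Draw the $\vartheta_r$ independently and uniformly from $\Theta$. Since $R\ge L^9/2$, each value occurs often enough w.h.p.

Fix $\xi$. Some $\vartheta\in\Theta$ has $1/4\le|\xi|\vartheta\le1/2$, and then $|1+\ee(\xi\vartheta)|\le\sqrt2$. Hence $\lambda=\E\,\ee(\xi(h+\vartheta_0))$ satisfies $|\lambda|\le1-1/(2|\Theta|)$. Put $z_r=\ee(\xi\eta_r)$. Both
\[
\sum_{r<R}(z_{r+1}-\lambda z_r)\quad\text{and}\quad\sum_{r<R}\Big(\mathbf 1_{\vartheta_r=\vartheta}-\frac1{|\Theta|}\Big)z_r
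\]
are sums of bounded martingale differences, for every $\vartheta\in\Theta$. So they are $O(\sqrt{RL})$ w.h.p. The first equals $(1-\lambda)\sum z_r+O(1)$, which gives $|\sum z_r|\le C|\Theta|\sqrt{RL}$. The second then gives (\ref{eq:space}).

The sum in (\ref{eq:space}) has derivative at most $N^3$ in $\xi$. A union bound over a net of spacing $N^{-3}$ finishes the proof. \hfill$\square$

Call a function $w$ \emph{slow} if it has $L$ continuous derivatives and $|w^{(k)}|\le C(CL^{-2})^k$ for $0\le k\le L$. The sum and the product of two slow functions are slow.

\begin{lemma}
\label{le:phase}
Let $w$ and $z$ be slow, and let the real function $F$ satisfy $F'=\lambda(1+z/L)$, where $|\lambda|\ge\delta$. If $w$ is supported in an interval of length at most $N$, then
\[
\Big|\int w(x)\ee(F(x))dx\Big|\le\lambda^{-2}N^{-10}.
\]
The same holds for the integral over one period if $w$ and $\ee(F)$ have a common period of length at most $N$.
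\end{lemma}

\textbf{Proof:} Integrating by parts $L$ times replaces $w$ by $\mathcal D^Lw$, where $\mathcal Dw=-(w/(j2\pi F'))'$. The value of $\mathcal D^Lw$ at a point is unchanged if we replace $w$ and $z$ by their Taylor polynomials of degree $L$ at that point. These polynomials are $O(1)$ on a complex disc of radius $L^2/C$, so $|1+z/L|\ge1/2$ there. Cauchy's estimate on $L$ equally spaced concentric discs gives $|\mathcal D^Lw|\le C(C/(L|\lambda|))^L$. This is at most $\lambda^{-2}N^{-11}$ for large $N$. \hfill$\square$

Since $hL/\ell=2/L$, differentiating (\ref{eq:G}) gives the following facts, for all values of the random variables:
\begin{itemize}
\item $L(Y_g'-1)$ is a slow function of the real variable $t$;
\item $L(\phi_t'-1)$ and $LH_t'$ are slow functions of $x$;
\item $|Y_g(t)-\eta(t)|\le3h$;
\item $Y_g(t)=H_t(x)+O(K/B)$ whenever $|x-x_g|\le2K/W$.
\end{itemize}

\subsection{Decomposition}

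Fix $(u,v)$ with $|v|\le N^\gamma$. Let $N'=K\lfloor N/K\rfloor$, and put
\[
T=\sum_{0\le n<N'}\ee(un/N)\big(\ee(vy_n)-\Phi(v)\big).
\]
Then $|N\tilde\beta(u,v)-T|\le2K$. We will show that, except with probability $O(N^{-\gamma-8})$,
\begin{equation}
\label{eq:goal}
|T|\le CL^6\cdot\begin{cases}\sqrt A+\sqrt B&\text{if }(u,v)\in\cZ,\\ \sqrt N&\text{in general.}\end{cases}
\end{equation}

Let $\cF$ denote the variables $(U,V)$, and let $\cS$ denote the variables $(\zeta,\varsigma)$. Write $T=T_1+T_2+T_3$, where
\begin{gather*}
T_1=\E[T|\cF],\qquad T_2=\E[T|\cF,\cS]-T_1,\\
T_3=T-\E[T|\cF,\cS].
\end{gather*}
Let $g(n)$ be the block of element $n$, and put $\psi_g(t)=\ee(v\{Y_g(t)/W\})$. Call a track \emph{inner} if $4h\le t\le B-4h$. An inner track has $0\le Y_g(t)<W$, so $\psi_g(t)=\ee(\xi_2Y_g(t))$. At most $8h$ tracks are not inner, and at most $8$ of these lie in any one class.

\subsection{The Term $T_1$}

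Given $\cF$, an element of block $g$ uses track $t\in\cC$ with probability
\[
\frac{I_\cC(g+1)-I_\cC(g)}{K|\cC|}=\frac{Y_g'(t)}W.
\]
Thus $T_1=\sum_{0\le n<N'}\ee(un/N)Q_{g(n)}$, where
\[
Q_g=\frac1W\sum_{t=0}^{B-1}Y_g'(t)\psi_g(t)-\Phi(v).
\]

\textit{Size of $Q_g$ for $|\xi_2|\le1-\delta$}: Let $w$ be the sum of those functions $\chi(t/h-3k/2)$ that are supported in $[4h,B-4h]$. It is slow and equals $1$ on $[6h,B-6h]$. By Poisson summation,
\[
\sum_tY_g'(t)\psi_g(t)=\sum_{l\in\mathbb Z}\int wY_g'\,\ee(\xi_2Y_g-lt)dt+O(h).
\]
Lemma \ref{le:phase}, with $\lambda=\xi_2-l$, bounds the sum over $l\ne0$ by $CN^{-10}$. Substituting $y=Y_g(t)$ shows that the term $l=0$ is $W\Phi(v)+O(h)$. Hence $|Q_g|\le CL^3/B$.

\textit{Size of $Q_g$ for $|\xi_2|>1-\delta$}: Here $|\Phi(v)|\le C/B$. Replacing $\psi_g(t)$ by $\ee(\xi_2Y_g(t))$ changes $Q_g$ by $O(h/B)$. For $t=rh+i$, both $Y_g'(t)$ and $Y_g(t)-\eta_r$ depend only on the class of $t$. Applying (\ref{eq:space}) to each of the $h|\Theta|$ classes gives
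\[
|Q_g|\le ChL\sqrt{RL}/B\le CL^3/\sqrt B.
\]

\textit{Mean of $Q_g$}: Some $V_k$ has coefficient $1$ in $f(x_g)$. Condition on all the other variables in $\cF$, and write $Y_g=Y+V_k$. For an element of block $g$ and an integer $i$,
\[
\E\,\ee(iy_n)=\hat\omega\Big(-\frac iW\Big)\cdot\frac1W\sum_{t=0}^{B-1}Y'(t)\,\ee\Big(\frac{iY(t)}W\Big).
\]
Both factors have modulus at most $1$. If $|i|>W/2$, Lemma \ref{le:phase} bounds the first factor by $(W/i)^2N^{-10}$.

If $0<|i|\le W/2$, we use that $Y(t+B)=Y(t)+W$. The summand is then $B$-periodic, so the sum equals
\[
\sum_{l\in\mathbb Z}\int_0^BY'\,\ee(iY/W-lt)dt.
\]
The term $l=0$ vanishes, and the others total $O(N^{-10})$ by Lemma \ref{le:phase}. Summing over $i\ne0$ shows that the density of $y_n$ is within $N^{-8}$ of $1$. Hence $|\E[Q_g|U]|\le N^{-8}$ and $|\E[T_1|U]|\le1$.

\textit{Concentration}: Given $U$, the term $T_1$ depends on $O(A/\ell)$ of the variables $V_k$. Each affects $O(\ell B)$ of its summands. By (\ref{eq:az}) and the bounds on $Q_g$, w.h.p.\ $|T_1|\le CL^6\sqrt A$ in the zone, and $|T_1|\le CL^6\sqrt N$ in general.

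\subsection{The Term $T_2$}

Let $\bar\psi_g(\cC)$ be the average of $\psi_g$ over $\cC$, and let $\cC_n$ be the class of the ticket held by element $n$. Then
\[
\E[T|\cF,\cS]=\sum_{0\le n<N'}\ee(un/N)\big(\bar\psi_{g(n)}(\cC_n)-\Phi(v)\big).
\]
Given $\cF$, this is a function of the independent pairs $(\zeta_g,\varsigma_g)$, $0\le g\le N'/K$. Changing one pair only rearranges the tickets of blocks $g-1$ and $g$ among their $2K$ elements, which changes the sum by at most $4K$. By (\ref{eq:az}), w.h.p.\ $|T_2|\le C\sqrt{LKN}=CL^3\sqrt N$.

In the zone, $\ee(un/N)$ varies by $O(K/B)$ over two adjacent blocks. Separating the inner tracks from the others also gives
\[
|\bar\psi_g(\cC)-\bar\psi_{g-1}(\cC)|\le CK/B+16/|\cC|\le CK/B.
\]
For $0<g<N'/K$, both blocks occur in the sum, so the rearrangement changes it by only $O(K^2/B)$. Hence w.h.p.
\[
|T_2|\le C\sqrt L\Big(K+\sqrt{\frac NK}\,\frac{K^2}B\Big)\le CL^6\sqrt A.
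\]

\subsection{The Term $T_3$}

For $t\in\cC$ and a residue $\rho$ modulo $|\cC|$, define
\[
X_{t,\rho}=\sum_n\ee(un/N)\,\psi_{g(n)}(t),
\]
where the sum is over the elements $0\le n<N'$ that hold a ticket of $\cC$ congruent to $\rho$. This depends only on $\cF$ and $\cS$. With $\tilde X_{t,\rho}=X_{t,\rho}-X_{t,0}$,
\begin{equation}
\label{eq:T3}
T_3=\sum_t\big(\tilde X_{t,\pi(t)}-\E_\pi\tilde X_{t,\pi(t)}\big).
\end{equation}

\textit{The mean of $\tilde X_{t,\rho}$ is zero}: Let $i=t\bmod h$. Condition on $V$ and on all $U_{i',k}$ with $i'\ne i$. By (\ref{eq:G}), the remaining function $\alpha_i$ does not affect $Y_g(t)$, and it enters $\phi_t$ with coefficient $1$. So every $\psi_g(t)$ is now fixed.

Each $\alpha_i(x_g)$ is uniform modulo $1$, because some $U_{i,k}$ has coefficient $1$ in it. Hence each $J_\cC(g)$ is uniform modulo $|\cC|$. The number of tickets congruent to $\rho$ in block $g$ is
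\[
\Big\lfloor\frac{J_\cC(g+1)-\rho}{|\cC|}\Big\rfloor-\Big\lfloor\frac{J_\cC(g)-\rho}{|\cC|}\Big\rfloor.
\]
Its mean is therefore $\E[J_\cC(g+1)-J_\cC(g)]/|\cC|$, for every $\rho$. Averaging over $\varsigma_g$ replaces $\ee(un/N)$ by its mean over the block. Thus $\E X_{t,\rho}$ does not depend on $\rho$.

\textit{Local pieces}: Put $w_k(x)=\chi(x/\ell-3k/2)$. Inserting the factor $w_k(n/W)$ splits $X_{t,\rho}$ and $\tilde X_{t,\rho}$ into $O(A/\ell)$ pieces $X^{(k)}$ and $\tilde X^{(k)}$. Regard $U_{i,k'}$ and $V_{k'}$ as located at $k'\ell$, and $\zeta_g$ and $\varsigma_g$ as located at $x_g$. The $k$th piece depends only on variables within $2\ell+1$ of $3k\ell/2$. So the pieces whose indices lie in one residue class modulo $4$ are independent.

For a ticket $s$ of $\cC$, define $\tau_s$ by $\phi_t(\tau_s)=s/|\cC|$. If the ticket goes to block $g$, then
\[
I_\cC(g)<s<I_\cC(g+1)+1\le I_\cC(g+2),
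\]
so $x_g<\tau_s<x_{g+2}$. The times $\tau_s$ with $s\equiv\rho$ have spacing $1+O(1/L)$, and hence $|\tilde X^{(k)}|\le C\ell$. Applying (\ref{eq:az}) to the four groups of pieces gives, w.h.p.,
\begin{equation}
\label{eq:Xgen}
|\tilde X_{t,\rho}|\le C\sqrt{L\ell A}=CL^3\sqrt A.
\end{equation}

Now let $(u,v)\in\cZ$, and let $t$ be inner. For all but $O(1)$ of the pieces, $w_k$ is supported in $[0,N'/W)$. In such a piece, replace $n/W$ by $\tau_s$ and $Y_g(t)$ by $H_t(\tau_s)$. The total error is $O(\ell K/B)$. Poisson summation in the variable $\phi_t(x)$ turns the resulting approximation of $X^{(k)}$ into
\[
\sum_{l\in\mathbb Z}\ee\Big(-\frac{l\rho}{|\cC|}\Big)\int w_k\,\phi_t'\,\ee(\xi_1x+\xi_2H_t+l\phi_t)dx.
\]
The term $l=0$ does not depend on $\rho$. For $l\ne0$, (\ref{eq:zone}) gives $|\xi_1+l|\ge\delta|l|$, so Lemma \ref{le:phase} applies with $\lambda=\xi_1+l$. Therefore $|\tilde X^{(k)}|\le C\ell K/B$ for these pieces. By (\ref{eq:az}), w.h.p.,
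\begin{equation}
\label{eq:Xin}
|\tilde X_{t,\rho}|\le C\big(L^{11/2}+L^8\sqrt A/B\big).
\end{equation}

\textit{Summing over the tracks}: There are at most $N^2$ pairs $(t,\rho)$. Fix $\cF$ and $\cS$ such that (\ref{eq:Xgen}), and (\ref{eq:Xin}) where applicable, hold for all of them. Applying (\ref{eq:az}) to (\ref{eq:T3}) gives $|T_3|\le CL^{7/2}\sqrt N$ w.h.p.

In the zone, the tracks that are not inner contribute at most $ChL^3\sqrt A\le CL^6\sqrt A$, by (\ref{eq:Xgen}). By (\ref{eq:az}) and (\ref{eq:Xin}), the inner tracks contribute w.h.p.\ at most
\[
C\big(L^6\sqrt B+L^{17/2}\sqrt{A/B}\big).
\]
Since $B\ge L^{12}$, this completes the proof of (\ref{eq:goal}).

\subsection{Completion of the Proof}

We have $A+B\le N(1/a+1/b)$. So (\ref{eq:goal}) gives (\ref{eq:in}) and (\ref{eq:out}) at any fixed point of their respective regions, with $CL^6$ in place of $(\ln N)^7$, except with probability $O(N^{-\gamma-8})$.

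If instead $\min(a,b)<L^{12}$, take independent uniform $y_n$. Then (\ref{eq:az}) gives $|\tilde\beta|\le C\sqrt{L/N}$ w.h.p., which yields both bounds with $CL^{13/2}$ in place of $(\ln N)^7$.

Finally, $\tilde\beta$ has period $N$ in $u$, and its partial derivatives are at most $4\pi$ in modulus. Take nets of spacing $1/N$ in $\cZ$ and in $[0,N]\times[-N^\gamma,N^\gamma]$. They have $O(N^{\gamma+3})$ points, so the bounds hold on both nets with probability tending to $1$. Passing to the remaining points adds $O(1/N)$, which is absorbed because $1/a\ge2/N$. This proves Theorem \ref{th:main}. \hfill$\square$

\end{document}
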